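# Exact Rates and Nontermination of the Smoothing Accelerated Proximal Gradient Method with Nonmonotone Backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang's smoothing accelerated proximal gradient method for convex composite multiobjective optimization combines the schedule $\mu_k=\mu_0/(k+1)^\sigma$ with nonmonotone backtracking. Suppose that the iterates lie in a compact level set and that the smoothness estimates are bounded above and away from zero. The known merit rates are then $O(k^{-\sigma})$, $O((\log k)/k)$ and $O(k^{\sigma-2})$ for $\sigma<1$, $\sigma=1$ and $1<\sigma<2$. We show that each order is attained, under the same assumptions, by a single finite-dimensional problem.

The logarithm is attained along a subsequence with one objective and Moreau smoothing, although the rate in that setting is $O(1/k)$ whenever the estimates are eventually constant. The order $k^{\sigma-2}$ is attained even at a sharp minimum. For every $1\le\sigma<2$, the stopping test is never met on our examples.

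We then tighten the backtracking test by an arbitrary fixed factor. Under the same assumptions, finite termination and a best-iterate rate $O(k^{-\sigma})$ on sharp problems are guaranteed exactly when $\sigma\le3/2$.

## 1 Introduction

Our setting is the problem
$$
\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x))^T,\qquad F_i=f_i+g_i. \tag{1}
$$
The convex functions $f_i:\mathbb R^n\to\mathbb R$ are accessed through smooth approximations $\tilde f_i(\cdot,\mu)$, and the $g_i$ are proper, closed and convex. Progress is measured by the merit function of Tanabe, Fukuda and Yamashita [2],
$$
u_0(x)=\sup_z\min_i\,[F_i(x)-F_i(z)].
$$
It vanishes exactly at weak Pareto solutions and is the usual optimality gap when $m=1$.

For scalar problems, Nesterov [3] obtained accuracy $O(1/k)$ by fixing the smoothing parameter according to the iteration budget. Decreasing the parameter during the run removes the need for a budget, but the bounds of Boţ and Hendrich [4] and of Wu and Bian [5] for such methods contain logarithmic factors. For Moreau-type smoothing, Tran-Dinh [6] and Boţ and Böhm [7] recovered $O(1/k)$ by matching the momentum to the smoothing parameter. Nguyen, Fercoq and Cevher [8] combined this matching with a line search.

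Huang [1] treats (1) with the multiobjective accelerated step of [9], the nonmonotone backtracking of [10], and the schedule $\mu_k=\mu_0/(k+1)^\sigma$. The resulting method, SAPGM-Backtracking, uses the same momentum identity as [6, 7]. Its best proved rate is nevertheless $O((\log k)/k)$.

Three improvements therefore look plausible. The logarithm might come from the proof, at least for Moreau smoothing. The rate $k^{\sigma-2}$ might improve on sharp problems. The residual stopping test, whose eventual success is not proved in [1], might always be met. Oracle lower bounds do not decide these questions, because other methods achieve $O(1/k)$, and restarted smoothing converges linearly on sharp problems such as matrix games [11].

We show that all three improvements fail for the method as stated, and we identify changes that make them possible. The lower bounds hold for every choice of the initial parameters and the backtracking factor, and all examples satisfy the assumptions of the rate theorem in [1].

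1. **The logarithm is necessary.** For $\sigma=1$ we construct one Lipschitz convex function on which the method, with Moreau smoothing, has best-iterate gap at least $c(\log k)/k$ for infinitely many $k$ (Theorem 5.1). The smoothness estimate eventually alternates between two values. With one objective and an eventually constant estimate, Moreau smoothing gives $O(1/k)$ (Proposition 6.1). In this setting the logarithm is thus caused by nonmonotone backtracking.

2. **The other two rates are exact, and the method need not stop.** For $1<\sigma<2$, the merit values can be $\Theta(k^{\sigma-2})$ at a sharp minimum. For $1\le\sigma<2$, the residual can stay above any prescribed tolerance forever (Theorems 5.1 and 5.2). An elementary example attains $k^{-\sigma}$ for $\sigma<1$ (Proposition 5.3).

3. **A stricter test helps exactly up to $\sigma=3/2$.** Multiply the quadratic term of the backtracking test by any $\rho\in(0,1)$. Under the assumptions of [1], the method then terminates for $\sigma\le3/2$, and its best iterate has rate $O(k^{-\sigma})$ on sharp problems, including polyhedral ones (Theorem 6.2). Both conclusions fail for $3/2<\sigma<2$, whatever $\rho$ is (Theorem 5.2).

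Our main construction prescribes a trajectory and then interpolates a function. This strategy is familiar from performance estimation [12] and from the cycles used against the heavy-ball method [13]. Tao [14] used it to prove nonconvergence of a variable-smoothing method on nonconvex problems. Here one convex function must reproduce an infinite accelerated trajectory, at every smoothing level and including every rejected trial.

Section 2 recalls the method. Section 3 turns prescribed trajectories into problem instances, and Section 4 constructs the two trajectories we need. Section 5 proves the lower bounds, Section 6 proves the positive results, and Section 7 concludes.

## 2 Preliminaries

This section fixes the smoothing model, states the algorithm, and records the known rates.

### 2.1 Notation and Basic Definitions

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the iteration indices, and $a\asymp b$ if also $b\lesssim a$. An $O(\cdot)$ that multiplies a vector denotes a scalar.

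**Definition 2.1** (Smoothing; see [1]). A smoothing of a convex function $f$ is a family of convex differentiable functions $\tilde f(\cdot,\mu)$, $\mu>0$, with $(L^{\rm sm}/\mu)$-Lipschitz gradients such that, with $\tilde f(\cdot,0)=f$,
$$
|\tilde f(x,\mu)-\tilde f(x,\mu')|\le\kappa|\mu-\mu'|\qquad(\mu,\mu'\ge0).
$$

We put $\tilde F_i=\tilde f_i+g_i$. If $f$ is convex and Lipschitz, its Moreau envelope $f_\mu(x)=\min_z\{f(z)+\|z-x\|^2/(2\mu)\}$ is a smoothing with $L^{\rm sm}=1$, and it is jointly convex in $(x,\mu)$. For an affine minorant $l$ of $f$ with gradient $G$,
$$
f_\mu(x)\ge l(x)-\tfrac\mu2\|G\|^2. \tag{2}
$$
If $f=l$ at $x-\mu G$, then this point is $\operatorname{prox}_{\mu f}(x)$, equality holds in (2), and $\nabla f_\mu(x)=G$.

### 2.2 The Method and Its Known Rates

**Algorithm 1.** Choose $x_{-1}=x_0\in\operatorname{dom}F$, $\mu_0\in(0,1]$, $L_0>0$, $\eta>1$, $\sigma\in(0,2)$, $\rho\in(0,1]$ and $\varepsilon_R,\varepsilon_\mu>0$. Put $t_0=1$, $\mu_k=\mu_0/(k+1)^\sigma$ and $\gamma_k=\mu_k/L_k$. At iteration $k$, let $\mu=\mu_{k+1}$ and try $L=L_k/\eta,\ L_k,\ \eta L_k,\dots$ in turn.

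1. Set $\gamma=\mu/L$, $\ t=\frac12\big(1+\sqrt{1+4\gamma_kt_k^2/\gamma}\big)$ and $y=x_k+\frac{t_k-1}{t}(x_k-x_{k-1})$.
2. Let $\hat x$ minimize
$$
\varphi(z)=\max_i\big[\langle\nabla\tilde f_i(y,\mu),z-y\rangle+\tilde f_i(y,\mu)+g_i(z)-\tilde F_i(x_k,\mu)\big]+\frac{\|z-y\|^2}{2\gamma}.
$$
3. Accept the trial if, for all $i$,
$$
\tilde f_i(\hat x,\mu)\le\tilde f_i(y,\mu)+\langle\nabla\tilde f_i(y,\mu),\hat x-y\rangle+\frac{\rho}{2\gamma}\|\hat x-y\|^2. \tag{3}
$$

The first accepted trial defines $(L_{k+1},t_{k+1},y_k,x_{k+1})=(L,t,y,\hat x)$ and the residual $G_k=(y_k-x_{k+1})/\gamma_{k+1}$. Stop if $\|G_k\|<\varepsilon_R$ and $\mu_{k+1}<\varepsilon_\mu$.

SAPGM-Backtracking is the case $\rho=1$. Rates refer to the infinite sequence obtained by ignoring the stopping test.

**Assumption 2.2** ([1, Assumption 5.1]). All iterates lie in a compact set $\mathcal K=\{x:F_i(x)\le c_i\text{ for all }i\}$, and $0<\inf_kL_k\le\sup_kL_k<\infty$.

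For $\rho=1$ and under this assumption, [1, Theorem 5.3] states that
$$
u_0(x_k)=\begin{cases}O(k^{-\sigma}),&0<\sigma<1,\\ O((\log k)/k),&\sigma=1,\\ O(k^{\sigma-2}),&1<\sigma<2.\end{cases} \tag{4}
$$

We use the variables
$$
a_k=\gamma_kt_k,\quad A_k=\gamma_kt_k^2,\quad M_k=A_k\mu_k,\quad X_k=A_kx_k,\quad v_k=t_kx_k-(t_k-1)x_{k-1}.
$$
Then $v_0=x_0$. In a trial, $a=\gamma t$ satisfies
$$
a^2=\gamma(A_k+a),\qquad y=\frac{X_k+av_k}{A_k+a}, \tag{5}
$$
and an accepted step satisfies
$$
A_{k+1}=A_k+a_{k+1},\qquad v_{k+1}=v_k-a_{k+1}G_k,\qquad X_{k+1}=X_k+a_{k+1}v_{k+1}. \tag{6}
$$
Moreover,
$$
\sqrt{A_{k+1}}-\sqrt{A_k}=\frac{\sqrt{\gamma_{k+1}}}{1+\sqrt{A_k/A_{k+1}}}. \tag{7}
$$
Hence $L_k\asymp1$ implies $A_k\asymp k^{2-\sigma}$ and $a_k\asymp k^{1-\sigma}$. The upper estimates need only a lower bound on the $L_j$ with $j\le k$.

**Definition 2.3** (Sharpness). Problem (1) is sharp if there is $\nu>0$ such that every $x\in\mathcal K$ admits $z$ with
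$$
u_0(x)=\min_i[F_i(x)-F_i(z)]\ge\nu\|x-z\|.
$$

For $m=1$ this is linear growth away from the solution set. It also holds whenever all $F_i$ are polyhedral. Indeed, $\{z:F_i(z)\le F_i(x)-u_0(x)\text{ for all }i\}$ is nonempty by compactness of $\mathcal K$. It is described by linear inequalities with a fixed matrix, each violated at $x$ by at most $u_0(x)$. Hoffman's bound [15] says that the distance to such a set is at most a fixed multiple of the largest violation.

## 3 Realization of Prescribed Trajectories

We now give conditions under which a trajectory, specified only for large $k$, is produced by Algorithm 1. In Sections 3 and 4 we take $m=1$, $g_1=0$, $\rho=1$, $1\le\sigma\le3/2$, and Moreau smoothing.

We first prescribe the estimates. Put $w=\sqrt\eta$ if $\sigma=1$, and $w=1$ otherwise. Let $w_k=1$ for even $k$ and $w_k=w$ for odd $k$. For a large even $k_0$, put $L_*=L_0\eta^{-k_0}$ and
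$$
L_k=L_0\eta^{-k}\quad(k\le k_0),\qquad L_k=L_*/w_k^2\quad(k\ge k_0). \tag{8}
$$
We take $k_0$ so large that $\gamma_{k_0}>2\mu_0$, $L_*<1/8$, and $L_*$ is below the threshold in Lemma 4.1. This fixes $\gamma_k$, $a_k$, $A_k$, $M_k$ and the set $\mathcal T_k=\{L_k/\eta,\dots,L_{k+1}\}$ of trial values at iteration $k$.

**Definition 3.1.** A *model* consists of vectors $X_k$ and numbers $W_k$, given for all large $k$. Put $x_k=X_k/A_k$ and define $v_k$ and $G_k$ by (6). Define $l_k(x)=\langle G_k,x\rangle-\beta_k$ by
$$
A_k\beta_k=\langle G_k,X_k\rangle+\tfrac12\|v_k\|^2-\tfrac12M_k\|G_k\|^2-W_k. \tag{9}
$$
For $L\in\mathcal T_k$ and $\gamma=\mu_{k+1}/L$, let $y_k(L)$ be given by (5), and set
$$
\begin{aligned}
\hat x_k(L)&=y_k(L)-\gamma G_k,\\
P_k&=\{x_k-\mu_kG_k\}\cup\{y_k(L)-\mu_{k+1}G_k:L\in\mathcal T_k\},\\
\Delta_k(L)&=l_{k+1}(\hat x_k(L))-\tfrac{\mu_{k+1}}2\|G_{k+1}\|^2-l_k(y_k(L))+\tfrac{\mu_{k+1}+\gamma}2\|G_k\|^2.
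\end{aligned}
$$

The number $W_k$ is the usual accelerated energy, and $\Delta_k(L)$ measures the violation of (3). By (5) and (6),
$$
\begin{aligned}
A_{k+1}l_k(y_k(L_{k+1}))&=A_kl_k(x_k)+a_{k+1}(\langle G_k,v_k\rangle-\beta_k),\\
\|v_{k+1}\|^2-\|v_k\|^2&=a_{k+1}^2\|G_k\|^2-2a_{k+1}\langle G_k,v_k\rangle.
\end{aligned}
$$
Substitution gives
$$
A_{k+1}\Delta_k(L_{k+1})=W_{k+1}-W_k+a_{k+1}\beta_k+\tfrac12(M_{k+1}-M_k)\|G_k\|^2. \tag{10}
$$

This identity explains the logarithm. When $\sigma=1$ and $L_k$ alternates, $M_{k+1}-M_k$ alternates in sign and has size $1/k$. If $\|G_k\|$ is larger on the steps where $M_k$ decreases, the test allows the energy to grow like the harmonic series.

The *contact points* of a run on $f$ are the points $\operatorname{prox}_{\mu_kf}(x_k)$ and $\operatorname{prox}_{\mu_{k+1}f}(y)$, where $y$ ranges over the trial extrapolation points of iteration $k$.

**Lemma 3.2.** If a Lipschitz convex function $\bar f\ge f$ equals $f$ at all contact points, then the runs on $f$ and $\bar f$ coincide.

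*Proof.* The contact points remain minimizers of the corresponding proximal problems. The two envelopes therefore have the same values and gradients at the trial extrapolation points and accepted iterates. At a rejected candidate, the left side of (3) can only increase. ∎

**Proposition 3.3.** Suppose that a model has $\|G_k\|\asymp1$, $\beta_k\to0$ and $\max_{z\in P_k}\|z\|\to0$. Suppose that, for some $K\ge k_0$ and all $j,k\ge K$:

- (a) $l_k(z)>0$ and $l_k(z)\ge l_j(z)$ for every $z\in P_k$;
- (b) $\Delta_k(L_{k+1})\le0$, and $\Delta_k(L)>0$ for every other $L\in\mathcal T_k$.

After adding finitely many coordinates, there are a Lipschitz convex function $f\ge0=f(0)$ and an initial point for which Algorithm 1 produces the estimates (8). The residual norms are bounded away from zero, and $f>0$ at all contact points. For $k\ge K$, the contact points have the form $(z,O(1/A_k))$ with $z\in P_k$, and the value of $f$ there is $l_k(z)$.

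*Proof.* Start with $f=\max\{0,\sup_{j\ge K}l_j\}$, which is convex and Lipschitz. Letting $k\to\infty$ in (a) gives $l_j(0)\le0$, so $f(0)=0$.

By (a) and (2), a trial from the state $(x_k,v_k)$ has gradient $G_k$ and candidate $\hat x_k(L)$. The left side of (3) minus its right side is at least $\Delta_k(L)$, with equality for $L=L_{k+1}$. By (b), the algorithm started at iteration $K$ follows the model, and its contact points are the sets $P_k$.

We extend this run backwards, one block of iterations at a time. Suppose that it has been realized from an index $k\ge k_0$, with $f\ge0=f(0)$ and with a bounded set of contact points on which $f>0$. Put $i=k-1$ if $k>k_0$, and $i=0$ if $k=k_0$. In both cases $\gamma_k>2\mu_i$.

Add one coordinate. Run (6) from $i$ to $k$ with $\bar x_i=\bar v_i$ and a constant residual $\bar G=(G,T)$. Then
$$
\bar x_j=\bar x_i-c_j\bar G,\qquad \bar y_j=\bar x_i-c_j'\bar G,\qquad \bar v_j=\bar x_i-(A_j-A_i)\bar G.
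$$
Induction gives $c_j\le c_j'\le A_j-A_i$ and $c_{j+1}=c_j'+\gamma_{j+1}<A_{j+1}-A_i$. Thus $\bar x_k-\bar v_k=c\bar G$, where $c>0$ does not depend on $\bar G$.

Choose $G=(x_k-v_k)/c$ and $\bar x_i=(v_k,0)+(A_k-A_i)\bar G$. Then $\bar v_k=(v_k,0)$ and $\bar x_k=(x_k,cT)$. Define
$$
l(\bar z)=f_{\mu_k}(x_k)-\tfrac{\gamma_k-\mu_k}2\|\bar G\|^2+\langle\bar G,\bar z-\bar x_k\rangle,\qquad \bar f(z,\zeta)=\max\{f(z),l(z,\zeta)\}.
$$
We check that $\bar f$ realizes the run from index $i$ when $T$ is large.

*Iterations from $k$ on.* In the run on $(z,\zeta)\mapsto f(z)$, the last coordinate of a contact point of iteration $j\ge k$ lies in $[0,cTA_k/A_j]$. At these points and at the origin, $l\le C-(\gamma_k-\mu_k)T^2/2<0$. By Lemma 3.2 this part of the run is unchanged, and $\bar f_{\mu_k}(\bar x_k)=f_{\mu_k}(x_k)$.

*Gradients in the new block.* For $i\le j<k$, the points $\bar x_j-\mu_j\bar G$ and $\bar y_j-\mu_{j+1}\bar G$ have the form $\bar x_k+s\bar G$ with $s\ge\gamma_k-\mu_i$. There $l\ge(\gamma_k/2-\mu_i)T^2$, while the value of $f$ does not depend on $T$. Hence $\bar f=l$ at these points, and (2) gives the required gradients.

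*Tests in the new block.* For $j<k-1$, the first trial passes because the envelope agrees with one affine function at both points. For $j=k-1$, every trial in $\mathcal T_j$ has extrapolation point $\bar y_{k-1}$: either there is only one trial, or $\bar x_j=\bar v_j$. The right side of (3) is
$$
f_{\mu_k}(x_k)+\tfrac12(\gamma_k-\gamma)\|\bar G\|^2.
$$
The trial $\gamma=\gamma_k$ passes with equality. Each earlier trial has $\gamma>\gamma_k$ and fails, because this expression is negative.

After finitely many extensions we reach $i=0$ with $x_0=v_0$, as the algorithm requires. No residual vanishes, since each is a subgradient at a contact point, where $f>\min f$. Together with $\|G_k\|\asymp1$, this bounds the residual norms away from zero. ∎

## 4 A Fast Oscillation and a Slow Orbit

We shall apply Proposition 3.3 to the direct sum of two models. The first controls the line search and separates nearby iterations. The second carries the optimality gap and separates distant iterations.

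Put $N_k=M_k/L_*\asymp k^{2-2\sigma}$ and $\bar w=(1+w)/2$. For $k\ge k_0$ we have $a_k=w_k\sqrt{N_k}$. By (7), $\sqrt{A_k}\sim\frac12\sum_{j\le k}\sqrt{\gamma_j}$, so $a_k/A_k\sim(2-\sigma)w_k/(\bar wk)$. Therefore
$$
\frac{N_{k+1}}{N_k}=1+\frac{(2-\sigma)w_{k+1}/\bar w-\sigma+o(1)}{k}. \tag{11}
$$
Write a trial value as $L=L_*/\lambda^2$. Then $\lambda$ ranges over a finite set, $\lambda\ge w_{k+1}$, and (5) gives $a=\lambda\sqrt{N_k}(1+O(1/k))$.

For two indices $j,k$, we write $i=\min\{j,k\}$ throughout this section.

### 4.1 The fast oscillation

**Lemma 4.1.** Let $L_*$ be below a threshold depending only on $\eta$. For every even $p\ge4$ there is a model in $\mathbb R^{1+p}$ with $\|G_k\|\asymp1$ and $\beta_k\to0$, and there are $c,C>0$, such that the following hold for all large $j,k$ and all $z\in P_k$.

- (i) $\|z\|\le C\mu_k$ and $l_k(z)>0$.
- (ii) $l_k(z)-l_j(z)\ge-C\mu_i/i$. If $0<|j-k|<p$, then $l_k(z)-l_j(z)\ge c\mu_k$.
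- (iii) $\Delta_k(L_{k+1})\le-c\mu_k/k$, and $\Delta_k(L)\ge c\mu_k$ for every other $L\in\mathcal T_k$.

*Proof.* We first choose a periodic pattern. Let $\mathbf e_k$ be the standard basis of $\mathbb R^p$, indexed modulo $p$. For small $\theta>0$ and $c_0\in\mathbb R$, put
$$
\xi_k=\big((-1)^k+c_0,\ \theta\mathbf e_k\big),\qquad V_k=\frac{\xi_k-\xi_{k-1}}{w_k},\qquad \Gamma_k=\frac{V_k-V_{k+1}}{w_{k+1}},
$$
$$
\mathcal H_k=\langle\Gamma_k,\xi_k\rangle+\tfrac12\|V_k\|^2-\tfrac12L_*\|\Gamma_k\|^2.
$$
The numbers $\mathcal H_k$ and $\|\Gamma_k\|$ depend only on the parity of $k$.

If $\theta=c_0=L_*=0$, the first coordinate of $\Gamma_k$ is $(-1)^k2(1+1/w)/w_{k+1}$, and $\mathcal H_0=\mathcal H_1=2(1+1/w+1/w^2)$. The difference $\mathcal H_0-\mathcal H_1$ is affine in $c_0$ with a fixed nonzero slope. We can therefore choose $c_0=O(\theta^2+L_*)$ so that $\mathcal H_k$ is a constant $\mathcal H$.

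For small $\theta$ and $L_*$, uniformly in $p$, we claim that
$$
\langle\Gamma_k-\Gamma_j,\xi_k-L_*\Gamma_k\rangle>0,\qquad\langle\Gamma_k-\Gamma_j,V_k\rangle>0\qquad(j\not\equiv k\bmod p). \tag{12}
$$
For odd $j-k$, this follows by continuity from the case $\theta=c_0=L_*=0$. Continuity also gives (12) with $\Gamma_j$ replaced by $0$, and it gives $\|\Gamma_0\|<\|\Gamma_1\|$ when $w>1$.

For even $j-k$, the first coordinates of $\Gamma_k$ and $\Gamma_j$ cancel. The remaining part of $\Gamma_k$ is
$$
\theta\big[(\mathbf e_k-\mathbf e_{k-1})/w+(\mathbf e_k-\mathbf e_{k+1})/w_{k+1}^2\big],
$$
which has norm at most $3\theta$. The two products in (12) are then at least $\theta^2(1/w-18L_*)$ and $2\theta^2/(ww_k)$. This proves the claim.

Define the model by
$$
X_k=N_k\xi_k,\qquad W_k=N_k\big(\mathcal H+c_1(-1)^k/k\big),
$$
with $c_1$ chosen below. By (9) and (11),
$$
v_k=\sqrt{N_k}\,(V_k+O(1/k)),\qquad G_k=\Gamma_k+O(1/k),\qquad\beta_k=O(\mu_k/k).
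$$
Each $z\in P_k$ equals $(\mu_k/L_*)(\xi_k+\lambda V_k-L_*\Gamma_k+O(1/k))$, where $\lambda$ is either $0$ or a trial parameter. Parts (i) and (ii) now follow from (12) and periodicity.

By (10) and (11),
$$
A_{k+1}\Delta_k(L_{k+1})=\frac{N_k}k\big(\pi_k-2c_1(-1)^k+o(1)\big),
$$
where
$$
\pi_k=\Big(\frac{(2-\sigma)w_{k+1}}{\bar w}-\sigma\Big)\Big(\mathcal H+\frac{L_*}2\|\Gamma_k\|^2\Big).
$$
If $\sigma>1$, the first factor is $2-2\sigma<0$ and the second is positive. If $\sigma=1$, then
$$
\pi_0+\pi_1=\frac{w-1}{w+1}\cdot\frac{L_*}2\big(\|\Gamma_0\|^2-\|\Gamma_1\|^2\big)<0.
$$
In both cases the choice $c_1=(\pi_0-\pi_1)/4$ gives $-\Delta_k(L_{k+1})\asymp\mu_k/k$.

For a general trial, $\Delta_k(L)=(\mu_k/L_*)(q_k(\lambda)+O(1/k))$, where
$$
q_k(\lambda)=\langle\Gamma_{k+1}-\Gamma_k,\ \xi_k-L_*\Gamma_k+\lambda V_k\rangle-\tfrac{L_*}2\|\Gamma_{k+1}-\Gamma_k\|^2+\lambda^2\big(\tfrac12\|\Gamma_k\|^2-\langle\Gamma_{k+1},\Gamma_k\rangle\big).
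$$
The preceding estimate and periodicity force $q_k(w_{k+1})=0$. By (12), the constant and linear coefficients of $q_k$ are negative, so $q_k(\lambda)/\lambda^2$ is strictly increasing. Hence $q_k(\lambda)>0$ for $\lambda>w_{k+1}$, which completes (iii). ∎

### 4.2 The slow orbit

For $A\ge e$ put $s=\log A$, and let a dot denote $d/ds$. Define
$$
\begin{aligned}
\delta&=\tfrac1{10},&H&=1+\tfrac{s}{200}\max\{\sin\log s,0\}^5&&\text{if }\sigma=1,\\
\delta&=0,&H&=1+1/s&&\text{if }\sigma>1.
\end{aligned}
$$
The function $H$ will give the order of the energy. The slope $h$, the radii $R$ and $r$, and the frequency $\Omega$ of the orbit are
$$
h=H^{3/2}\exp\Big(-\delta\int_1^s\frac1H\Big),\qquad R=\frac Hh,\qquad r=\frac RA,\qquad\Omega=\frac h{\sqrt H}.
$$
A subscript $k$ on these functions means evaluation at $A=A_k$. We have $R\Omega^2=h$, $R^2\Omega^2=H$, $hr=H/A$, and
$$
\frac{\dot h}h=\frac{\frac32\dot H-\delta}H,\qquad\frac{\dot\Omega}\Omega=\frac{\dot H-\delta}H,\qquad\frac{\dot r}r=\frac{\delta-\frac12\dot H}H-1.
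$$
When $\sigma=1$, $|\dot H|\le3/100$. In both cases, for large $s$, the functions $h$, $\Omega$ and $r$ decrease, and
$$
s^{-2}\lesssim-\dot h/h\le3/20,\qquad 1/2\le-\dot r/r\le3/2. \tag{13}
$$

If $\sigma>1$, then $H,h,R,\Omega\asymp1$. If $\sigma=1$, then $H=1$ on a set of $s$ of positive lower density. Hence $A^{-3/20}\lesssim h\lesssim A^{-\chi}$ for some $\chi>0$, and $r\lesssim A^{-3/4}$.

Put $\alpha_k=k^{1-\sigma}\Omega_k$, the order of the angle covered in one step, and $\varepsilon_k=h_kr_k\alpha_k^2\asymp\mu_kh_k^2$. Both sequences eventually decrease. Since $\sigma\le3/2$, there is $\chi>0$ such that
$$
k^{-1/2}\lesssim\alpha_k\lesssim k^{-\chi},\qquad\mu_k/\sqrt k\lesssim\varepsilon_k\lesssim\mu_k. \tag{14}
$$

**Lemma 4.2.** There are a finite-dimensional model with bounded $G_k$ and $\beta_k\to0$, an even $p\ge4$, and $c,C>0$ such that the following hold for all large $j,k$ and all $z\in P_k$.

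- (i) $\|z\|\le Cr_k$ and $l_k(z)\ge cH_k/A_k$.
- (ii) $l_k(z)-l_j(z)\ge-C\mu_i$. If $|j-k|\ge p$, then $l_k(z)-l_j(z)\ge c\mu_i/\sqrt i$.
- (iii) $|\Delta_k(L_{k+1})|\le C\mu_k/k$, and $|\Delta_k(L)|\le C\mu_k$ for all $L\in\mathcal T_k$.

*Proof.* **Step 1: a curve without close returns.** Choose an integer $D\ge2$ with $4/(D-1)\le\chi$, and let $\|\cdot\|_{\mathbb Z}$ be the distance to the integers. There are $\omega_1=1$ and $\omega_2,\dots,\omega_D\in[1,2]$ such that
$$
\max_n\|q\omega_n\|_{\mathbb Z}\ge\tfrac14q^{-2/(D-1)}\qquad(q=1,2,\dots).
$$
Indeed, the choices violating the inequality for a given $q$ have measure $2^{1-D}q^{-2}$, and these measures sum to less than one. In $\mathbb C^D=\mathbb R^{2D}$ put
$$
U(\psi)=D^{-1/2}\big(\omega_n^{-1}e^{\mathrm i\omega_n\psi}\big)_{n\le D},\qquad Q(\psi)=\frac1D\sum_n(1-\cos\omega_n\psi).
$$
If $\psi=2\pi(q+t)$ with $|t|\le1/2$, then $\|q\omega_n\|_{\mathbb Z}\le3\max_{n'}\|(q+t)\omega_{n'}\|_{\mathbb Z}$. It follows that
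$$
Q(\psi)\gtrsim\psi^2\quad(|\psi|\le\pi),\qquad Q(\psi)\gtrsim|\psi|^{-\chi}\quad(|\psi|\ge\pi). \tag{15}
$$

We have $\|U'\|=1$ and $\langle-U''(\psi),U(\phi)\rangle=1-Q(\psi-\phi)$. The inner product of an odd-order derivative of $U$ at $\psi$ with an even-order derivative at $\phi$ is a combination of the numbers $\sin\omega_n(\psi-\phi)$. It is therefore $O(\sqrt{Q(\psi-\phi)})$.

**Step 2: the model.** Let $\psi(A)$ be a primitive of $\Omega$ with respect to $A$, and put
$$
Z(A)=R\,U(\psi(A)),\qquad b=\int_s^\infty(-\dot h)\,r\,ds,\qquad W=\tfrac32H-Ab.
$$
The equation for $\dot h/h$ gives
$$
dW/dA=\delta/A-b. \tag{16}
$$
Define
$$
X_k=Z(A_k)+d_kZ''(A_k),\qquad d_k=N_k\frac{w(w_k-w_{k+1})}{4(1+w)},\qquad W_k=W(A_k).
$$
The correction $d_k$ compensates for the alternating step sizes.

The first four $s$-derivatives of $\log R$ and $\log\Omega$ are bounded. By (14), $1/(A_k\Omega_k)\asymp1/(k\alpha_k)\lesssim\alpha_k$. Thus $\|Z^{(q)}\|\lesssim R\Omega^q$ for $q\le4$, and at $A_k$,
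$$
Z'=R\Omega\,[U'+O(\alpha_k)U],\quad Z''=h\,[U''+O(\alpha_k)U'+O(\alpha_k^2)],\quad Z'''=h\Omega\,[U'''+O(\alpha_k)].
$$
Taylor expansion at $A_k$ gives
$$
\begin{aligned}
v_{k+1}&=Z'+\Big(\frac{a_{k+1}}2+\frac{d_{k+1}-d_k}{a_{k+1}}\Big)Z''+O(N_k)Z'''+O(N_k^{3/2}R\Omega^4),\\
v_k&=Z'+\Big(-\frac{a_k}2+\frac{d_k-d_{k-1}}{a_k}\Big)Z''+O(N_k)Z'''+O(N_k^{3/2}R\Omega^4).
\end{aligned}
$$
Since $d_{k\pm1}=-d_k+O(N_k/k)$, the two coefficients of $Z''$ differ by
$$
\frac{a_k+a_{k+1}}2-2d_k\Big(\frac1{a_k}+\frac1{a_{k+1}}\Big)+O(a_k/k)=a_{k+1}(1+O(1/k)).
$$
Now use $\sqrt{N_k}\,\Omega_k\asymp\alpha_k$, $1/k\lesssim\alpha_k^2$ and $U'\perp U,U''$. With $U$ and its derivatives evaluated at $\psi_k$,
$$
\begin{gathered}
x_k=r_k[U+O(\alpha_k^2)],\qquad v_k=\sqrt{H_k}\,[U'+O(\alpha_k)],\qquad\|v_k\|^2=H_k(1+O(\alpha_k^2)),\\
G_k=h_k[-U''+O(\alpha_k)U'+O(\alpha_k)U'''+O(\alpha_k^2)].
\end{gathered} \tag{17}
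$$
Substitution in (9) yields $\beta_k=b_k+O(\varepsilon_k)$.

**Step 3: values of the affine functions.** Let $z$ be a point of $P_k$, or one of the points $y_k(L)$ and $\hat x_k(L)$. Then
$$
z=x_k+O(1/k)(v_k-x_k)+O(\mu_k)G_k=r_k[U+O(\alpha_k)U'+O(\alpha_k^2)].
$$
Write $Q_{jk}=Q(\psi_j-\psi_k)$. By (17) and Step 1,
$$
\langle G_j,z\rangle=h_jr_k\big[1-Q_{jk}+O(\alpha_i\sqrt{Q_{jk}})+O(\alpha_i^2)\big].
$$
Since $h_jr_k\alpha_i^2\le\varepsilon_i$, Young's inequality gives
$$
l_j(z)=h_jr_k-b_j-\vartheta h_jr_kQ_{jk}+O(\varepsilon_i)\quad\text{for some }\vartheta\in[\tfrac12,\tfrac32]. \tag{18}
$$
By (13), $h_kr_k-b_k=\int_{s_k}^\infty h(-\dot r)\,ds\gtrsim h_kr_k$. Taking $j=k$ in (18) proves (i).

**Step 4: comparison of different indices.** By (18),
$$
l_k(z)-l_j(z)\ge B_{jk}+\tfrac12h_jr_kQ_{jk}-C\varepsilon_i,\qquad B_{jk}=\int_{s_j}^{s_k}(-\dot h)(r-r_k)\,ds. \tag{19}
$$
Since $h$ and $r$ decrease, $B_{jk}\ge0$ for either order of $j$ and $k$. This proves the first bound in (ii).

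Suppose that $|s_j-s_k|\ge2$. On $[s_i+\frac12,s_i+1]$ we have $|r-r_k|\gtrsim r_i$ by (13). Hence $B_{jk}\gtrsim h_ir_i/s_i^2$, and $B_{jk}/\varepsilon_i\to\infty$ by (14).

Suppose instead that $|s_j-s_k|<2$. Then $j\asymp k$, the values of $h$, $r$ and $\alpha$ at the two indices are comparable, and $|\psi_j-\psi_k|\asymp|j-k|\alpha_k\lesssim k$. By (14) and (15),
$$
h_jr_kQ_{jk}\gtrsim\varepsilon_i\min\{|j-k|^2,\ 1/\alpha_k\}.
$$

None of these constants involves $p$. For a sufficiently large even $p$, the right side of (19) is therefore at least $\varepsilon_i$ whenever $|j-k|\ge p$ and $i$ is large. With (14), this completes (ii).

**Step 5: the tests.** We have $Q_{k+1,k}=O(\alpha_k^2)$ and $B_{k+1,k}=O(h_kr_k/k^2)$. Thus (18) gives $\Delta_k(L)=O(\varepsilon_k)$ for every trial. For the accepted trial, (10) and (16) give
$$
A_{k+1}\Delta_k(L_{k+1})=\int_{A_k}^{A_{k+1}}\Big(\frac\delta A+b_k-b\Big)dA+O(a_{k+1}\varepsilon_k)+O\Big(\frac{M_k}k\Big)=O\Big(\frac\delta k+\frac{H_k}{k^2}+\frac{M_k}k\Big).
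$$
This is $O(M_k/k)$, because $M_k\asymp k^{2-2\sigma}$, $\sigma\le3/2$, and $\delta=0$ unless $\sigma=1$. Division by $A_{k+1}$ proves (iii). ∎

## 5 Lower Bounds for SAPGM-Backtracking

We combine the two models for $1\le\sigma\le3/2$ and treat the remaining ranges directly. Throughout, $\mu_0$, $L_0$, $\eta$ and the tolerances are arbitrary but fixed.

Two observations apply to the examples. First, repeating an objective changes neither the iterates nor $u_0$, so each example extends to every larger $m$. Second, for Moreau smoothing we may replace $f_i$, $g_i$, $x_0$ by $c^2f_i(\cdot/c)$, $c^2g_i(\cdot/c)$, $cx_0$. This preserves every test and multiplies all residuals by $c$. To prove nontermination it therefore suffices to obtain $\inf_k\|G_k\|>0$.

### 5.1 The range $1\le\sigma\le3/2$

**Theorem 5.1.** Let $\rho=1$ and $1\le\sigma\le3/2$. There are a dimension $n$, a coercive Lipschitz convex function $f:\mathbb R^n\to\mathbb R$ with a unique minimizer, and an initial point such that Algorithm 1 with $m=1$, $g_1=0$ and Moreau smoothing satisfies Assumption 2.2 and never stops. Moreover:

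- (i) If $\sigma=1$, then $L_k$ eventually alternates between two values, and for some $c>0$,
$$
\min_{j\le k}u_0(x_j)\ge c\,\frac{\log k}k\qquad\text{for infinitely many }k.
$$
- (ii) If $\sigma>1$, then $L_k$ is eventually constant, the problem is sharp, and $u_0(x_k)\asymp k^{\sigma-2}$.

*Proof.* Take the model and the integer $p$ of Lemma 4.2. Take the model of Lemma 4.1 for this $p$, and replace its data $(X_k,W_k)$ by $(TX_k,T^2W_k)$. Form the direct sum, adding the two sequences $W_k$. The quantities $l_j(z)$ and $\Delta_k(L)$ are then sums of a slow contribution and $T^2$ times a fast contribution.

With $i=\min\{j,k\}$, the two lemmas give
$$
l_k(z)-l_j(z)\ge\begin{cases}cT^2\mu_k-C\mu_i,&0<|j-k|<p,\\ c\mu_i/\sqrt i-CT^2\mu_i/i,&|j-k|\ge p.\end{cases}
$$
They also give $\Delta_k(L_{k+1})\le(C-cT^2)\mu_k/k$, and $\Delta_k(L)\ge(cT^2-C)\mu_k$ for the other trials. Choose $T$ large and then $K$ large. The hypotheses of Proposition 3.3 hold; let $f$ be the function it provides.

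For large $k$, a contact point $z$ of iteration $k$ satisfies $f(z)\ge cH_k/A_k$. Its norm is $O(1/A_k)$ if $\sigma>1$ and $O(k^{-3/4})$ if $\sigma=1$. Put $\phi(x)=\|x\|$ in the first case and $\phi(x)=\sqrt{1+\|x\|^2}-1$ in the second. Since $f>0$ at the finitely many remaining contact points, some $\nu>0$ satisfies $\nu\phi\le f$ at all of them.

By Lemma 3.2, replacing $f$ by $\max\{f,\nu\phi\}$ does not change the run. The new function is coercive with unique minimizer $0$, and it is sharp when $\sigma>1$. The iterates are bounded and the estimates are given by (8), so Assumption 2.2 holds. The residual norms are bounded away from zero, so after scaling the algorithm never stops.

Finally, every $u_0(x_k)$ is positive, and for large $k$,
$$
u_0(x_k)=f(x_k)\ge f(\operatorname{prox}_{\mu_kf}(x_k))\ge cH_k/A_k.
$$
For $\sigma>1$, this and (4) prove (ii). For $\sigma=1$, the function $H/A=hr$ eventually decreases to zero, so the bound also holds for $\min_{j\le k}u_0(x_j)$. We have $A_k\asymp k$, and $H_k\gtrsim\log k$ whenever $\sin\log\log A_k\ge1/2$. This occurs for infinitely many $k$, which proves (i). ∎

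### 5.2 The range $3/2<\sigma<2$

In this range $\sum_ka_k^2<\infty$, and a simpler obstruction appears. The iterates circle the wall of a cone and lose only a small fraction of their angular momentum.

**Theorem 5.2.** Let $0<\rho\le1$ and $3/2<\sigma<2$. There are a sharp problem with $n=3$, $m=2$ and Moreau smoothing, and an initial point, such that Algorithm 1 satisfies Assumption 2.2, never stops, and has $u_0(x_k)\asymp k^{\sigma-2}$.

*Proof.* Write $x=(\Pi x,\zeta(x))\in\mathbb R^2\times\mathbb R$, and let $\mathcal C=\{x:\|\Pi x\|\le\zeta(x)\}$. Let $g^0$ equal $\zeta$ on $\mathcal C$ and $+\infty$ elsewhere.

With Moreau smoothing, every trial with $L\ge1/\rho$ passes. All trial values are thus at most $\bar L=\max\{L_0,\eta/\rho\}$. Let $\gamma_1,a_1,A_1$ correspond to $L_1=L_0/\eta$, and fix $\theta\in(0,1)$ with $2\theta A_1\le\mu_2/\bar L$. Every trial at an iteration $k\ge1$ then has $A_k+a\ge(1+2\theta)A_1$.

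**The problem.** For large $T$, choose $X_0,X_1\in\partial\mathcal C$ at height $T^2$ with $\|X_1-X_0\|=\theta a_1T$. Put
$$
x_0=X_0/A_0,\quad x_1=X_1/A_1,\quad G_0=(x_0-x_1)/\gamma_1,\quad l(x)=\zeta(x_1)+\langle G_0,x-x_1\rangle.
$$
With a constant $\Lambda$ specified below, define
$$
g_1=g_2=g=\max\{g^0,l\},\qquad f_1=0,\qquad f_2=\Lambda\operatorname{dist}(\cdot,\mathcal C).
$$
The two objectives agree as functions. The second splitting serves to bound $L_k$ from below through the componentwise test.

We have $G_0=c_0x_1+O(T)$ with $c_0=(A_1/A_0-1)/\gamma_1>0$. On the ball $\mathcal B=\{x:\|x\|\le\frac{1+\theta}{1+2\theta}\|x_1\|\}$ it follows that $l\le-cT^4+O(T^3)<0$. Hence $g=g^0$ on $\mathcal B$. Also $g(x)\ge\|x\|/\sqrt2$ and $g(0)=0$, so the problem is sharp.

Since $\tilde f_2$ vanishes on $\mathcal C$, its linearizations are nonpositive there. The maximum in the subproblem is therefore attained by the first objective, and every candidate is $\operatorname{prox}_{\gamma g}(y)$. At $k=0$, the first candidate is $x_1$ because $G_0\in\partial g(x_1)$. It is accepted because $x_0,x_1\in\mathcal C$.

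**The invariant.** Put $J_k=|\det(\Pi X_k,\Pi v_k)|$. We prove by induction on $k\ge1$ that $X_{k-1},X_k\in\partial\mathcal C$ and
$$
\zeta(X_k)+\tfrac12\|v_k\|^2\le(1+\theta)T^2,\qquad J_k\ge\tfrac12\theta T^3,\qquad\min_{j\le k}L_j\ge L_{\min}, \tag{20}
$$
where $L_{\min}\le L_1$ is defined next. The claim holds for $k=1$, since $J_1\sim\theta T^3$. All constants below are independent of $T$, $\Lambda$ and $k$.

The first two inequalities in (20) give $\|v_k\|\le2T$ and $\theta T^2/4\le\|\Pi X_k\|\le2T^2$. The function
$$
\Phi(s)=\|\Pi(X_k+sv_k)\|-\zeta(X_k+sv_k)
$$
vanishes at $0$ and at $-a_k$. For $|s|\le\theta T/16$,
$$
\Phi''(s)=\frac{J_k^2}{\|\Pi(X_k+sv_k)\|^3}\in[c_1,C_1],
$$
where $c_1,C_1>0$ depend only on $\theta$. Set $L_{\min}=\min\{L_1,(1+4/c_1^2)^{-1}\}$.

Each trial at iteration $k$ has $L_{\min}/\eta\le L\le\bar L$. By (5) and (7), $a_k\lesssim a\lesssim k^{1-\sigma}$. For large $T$, interpolation at $-a_k$ and $0$ gives $\Phi(a)=\frac12a(a+a_k)\Phi''(s)$ for some $s$ in the above range. Hence
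$$
\tfrac12c_1a^2\le\Phi(a)\le C_2a^2.
$$
We choose $\Lambda=C_2\eta/L_{\min}$.

**The induction step.** Put $A=A_k+a$, $Y=X_k+av_k$ and $\hat X=A\operatorname{prox}_{\gamma g^0}(y)$. Then $\hat X$ is the projection of $Y-(0,0,a^2)$ onto $\mathcal C$. It lies on $\partial\mathcal C$, the vector $\Pi\hat X$ is a positive multiple of $\Pi Y$, and
$$
\|\Pi\hat X\|=\|\Pi Y\|-\frac{\Phi(a)+a^2}2,\quad\|\hat X-Y\|^2=\frac{\Phi(a)^2+a^4}2,\quad\operatorname{dist}(Y,\mathcal C)^2=\frac{\Phi(a)^2}2. \tag{21}
$$
Let $\hat v=(\hat X-X_k)/a$. Since $(v_k-\hat v)/a\in\partial g^0(\hat X)$,
$$
\zeta(\hat X)-\zeta(X_k)\le\langle v_k-\hat v,\hat v\rangle\le\tfrac12\|v_k\|^2-\tfrac12\|\hat v\|^2.
$$
This preserves the first inequality in (20). It also shows that $\hat X/A\in\mathcal B$. As $g\ge g^0$ with equality on $\mathcal B$, the actual candidate is $\hat x=\hat X/A$.

Next, $d=\operatorname{dist}(y,\mathcal C)\le C_2\gamma\le\Lambda\mu_{k+1}$. At $y$, the envelope of $f_2$ therefore has the value and gradient of $\operatorname{dist}(\cdot,\mathcal C)^2/(2\mu_{k+1})$. Its linearization is at most $-d^2/(2\mu_{k+1})$ on $\mathcal C$. By (3) and (21), acceptance requires
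$$
L\ge\frac{d^2}{\|\hat x-y\|^2}=\frac{\Phi(a)^2}{\Phi(a)^2+a^4}\ge L_{\min}.
$$

For the accepted trial,
$$
J_{k+1}=\frac{\|\Pi\hat X\|}{\|\Pi Y\|}J_k\ge\big(1-Ck^{2-2\sigma}/T^2\big)J_k.
$$
Since $\sigma>3/2$, the product of all these factors is at least $1-C'/T^2$. This closes the induction for large $T$.

By (20), Assumption 2.2 holds and $u_0(x_k)=\zeta(X_k)/A_k\asymp k^{\sigma-2}$. By (21), $\|G_k\|\ge1/\sqrt2$ for $k\ge1$. Since also $G_0\ne0$, scaling gives nontermination. ∎

### 5.3 The range $0<\sigma<1$

Here the smoothing bias alone attains the rate.

**Proposition 5.3.** Let $\rho=1$ and $0<\sigma<1$. There is an instance with $m=n=1$ and Huber smoothing that satisfies Assumption 2.2 and has $u_0(x_k)\asymp k^{-\sigma}$.

*Proof.* Take $0<q<\min\{1/36,1-1/\eta\}$ and $\Lambda=(1-q)L_0$. Let $f(x)=c|x|$ with $c>1$, let $g(x)=x$, and let $\tilde f(\cdot,\mu)=f_{\mu/\Lambda}$. This smoothing equals $\Lambda x^2/(2\mu)$ for $|x|\le c\mu/\Lambda$.

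On the quadratic piece, the iteration with $L_k\equiv L_0$ is $x_{k+1}=qy_k-\gamma_{k+1}$. Suppose that $|x_0|\le2\gamma_0$. Induction gives $|y_k|\le3\max\{|x_k|,|x_{k-1}|\}\le18\gamma_{k+1}$ and
$$
-\tfrac32\gamma_{k+1}\le x_{k+1}\le-\tfrac12\gamma_{k+1}.
$$
The points of the trials $L_0/\eta$ and $L_0$ are all $O(\mu_k)$, so they lie on the quadratic piece when $c$ is large.

Since $L_0/\eta<\Lambda<L_0$, the second trial passes. The first fails unless its extrapolation point is $-\mu_{k+1}/\Lambda$. That point is affine in $x_0$, and its slope is a polynomial in $q$ that equals one at $q=1$. Excluding countably many values of $q$, and then of $x_0$, makes the first trial fail for every $k$. Then $u_0(x_k)=(c-1)|x_k|\asymp k^{-\sigma}$. ∎

## 6 Improved Rates under Modified Backtracking

Theorem 5.1 uses two features of the line search: the estimate can oscillate forever, and the test can hold with almost no slack. We now determine what is gained by removing each feature.

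Both results use the standard proximal inequality (cf. [1, Proposition 3.1]). For an accepted step, put $\Psi(u)=\max_i[\tilde F_i(u,\mu_{k+1})-\tilde F_i(x_k,\mu_{k+1})]$. Then, for $u\in\operatorname{dom}F$,
$$
\Psi(x_{k+1})\le\Psi(u)+\frac{\|y_k-u\|^2-\|x_{k+1}-u\|^2}{2\gamma_{k+1}}-\frac{1-\rho}2\gamma_{k+1}\|G_k\|^2. \tag{22}
$$
Indeed, (3) gives $\Psi(x_{k+1})\le\varphi(x_{k+1})-\frac{1-\rho}2\gamma_{k+1}\|G_k\|^2$. Strong convexity gives $\varphi(x_{k+1})\le\varphi(u)-\|x_{k+1}-u\|^2/(2\gamma_{k+1})$, and convexity of the $\tilde f_i$ gives $\varphi(u)\le\Psi(u)+\|y_k-u\|^2/(2\gamma_{k+1})$.

For $\tau=a_{k+1}/A_{k+1}$ and $u=(1-\tau)x_k+\tau z$, the middle term on the right of (22) equals $(\|v_k-z\|^2-\|v_{k+1}-z\|^2)/(2A_{k+1})$.

### 6.1 Eventually constant estimates

The next statement adapts the cancellation used in [6, 7] to the schedule of [1]. It covers nondecreasing backtracking, whose estimates change only finitely often.

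**Proposition 6.1.** Let $m=1$ and $\sigma=1$, and suppose that $F$ has a minimizer. Let the smoothing be jointly convex in $(x,\mu)$, as the Moreau envelope is. If $L_k$ is eventually constant, then $u_0(x_k)=O(1/k)$.

*Proof.* Let $z$ be a minimizer and take $u$ as above. Since $(1-\tau)\mu_k=M_k/A_{k+1}$, joint convexity gives
$$
\tilde F(u,\mu_{k+1})\le(1-\tau)\tilde F(x_k,\mu_k)+\tau F(z)+\kappa\frac{|M_{k+1}-M_k|}{A_{k+1}}.
$$
Insert this in (22), multiply by $A_{k+1}$, and sum. The result is
$$
u_0(x_k)\le\kappa\mu_k+\frac{C+\kappa\sum_{j<k}|M_{j+1}-M_j|}{A_k}.
$$
Once $L_{k+1}$ equals its final value $L$, the identity $A_{k+1}=A_k+a_{k+1}$ becomes
$$
(k+1)(M_{k+1}-M_k)=\sqrt{M_{k+1}}\,\big(\mu_0/\sqrt L-\sqrt{M_{k+1}}\big).
$$
Thus $M_{k+1}$ lies between $M_k$ and $\mu_0^2/L$. The sum of the $|M_{j+1}-M_j|$ is therefore finite, and $A_k\asymp k$ finishes the proof. ∎

### 6.2 A strict majorization test

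For smooth composite problems, slack in the step size is known to give a weighted bound on squared residuals [16, 17]. With smoothing, the weights are $a_k^2\asymp k^{2-2\sigma}$, and their sum diverges exactly when $\sigma\le3/2$.

**Theorem 6.2.** Let $0<\rho<1$ and $0<\sigma\le3/2$, and suppose that Assumption 2.2 holds. For any $m$ and any smoothing, Algorithm 1 stops after finitely many iterations. If the problem is sharp, then also
$$
\min_{k<j\le2k}u_0(x_j)=O(k^{-\sigma}).
$$

*Proof.* Fix $z\in\mathcal K$ and put $e_k=\min_i[\tilde F_i(x_k,\mu_k)-F_i(z)]+\kappa\mu_k$. Let $e_k'$ be the same expression with $\mu_{k+1}$ in place of $\mu_k$. Definition 2.1 and convexity give
$$
e_k'\le e_k,\qquad e_{k+1}-e_k'\le\Psi(x_{k+1}),\qquad\Psi\big((1-\tau)x_k+\tau z\big)\le\tau(2\kappa\mu_{k+1}-e_k').
$$
Hence (22) implies
$$
A_{k+1}e_{k+1}+\tfrac12\|v_{k+1}-z\|^2+\tfrac{1-\rho}2a_{k+1}^2\|G_k\|^2\le A_ke_k+\tfrac12\|v_k-z\|^2+2\kappa a_{k+1}\mu_{k+1}.
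$$
Sum over the first $k$ steps and take $z=x_k$, for which $e_k\ge0$. The initial terms are bounded uniformly over $z\in\mathcal K$, so
$$
(1-\rho)\sum_{j<k}a_{j+1}^2\|G_j\|^2\lesssim1+\sum_{j=1}^kj^{1-2\sigma}.
$$

We have $\sum_{k\le j<2k}a_{j+1}^2\asymp k^{3-2\sigma}$. For $\sigma\le1$, this gives $\min_{k\le j<2k}\|G_j\|^2=O((\log k)/k)$. For $1<\sigma\le3/2$, the weighted series converges, so its tails vanish, while $k^{3-2\sigma}\ge1$. In both cases
$$
\min_{k\le j<2k}\|G_j\|\to0,
$$
and the stopping test is eventually met.

Now suppose that the problem is sharp. For large $k$, choose $j\in[k,2k)$ with $\|G_j\|\le\nu/2$, and let $z$ be the point associated with $x_{j+1}$ in Definition 2.3. Apply (22) at step $j$ with $u=z$. Since $\Psi(x_{j+1})-\Psi(z)\ge u_0(x_{j+1})-2\kappa\mu_{j+1}$, we obtain
$$
u_0(x_{j+1})\le2\kappa\mu_{j+1}+\langle G_j,x_{j+1}-z\rangle+\tfrac12\gamma_{j+1}\|G_j\|^2.
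$$
The inner product is at most $u_0(x_{j+1})/2$, and the other two terms are $O(k^{-\sigma})$. ∎

By Theorem 5.2, neither conclusion extends to any $\sigma\in(3/2,2)$. With a strict test, the best-iterate guarantee on sharp problems is $O(k^{-3/2})$ at $\sigma=3/2$ and is worse than $k^{-1/2}$ for every larger $\sigma<2$.

## 7 Conclusions

None of the three orders in (4) can be replaced by a little-$o$ estimate under the assumptions of [1], even with a constant depending on the problem. Moreau smoothing does not remove the logarithm, sharpness does not improve the order for $\sigma>1$, and termination can fail for every $1\le\sigma<2$. With one objective and a jointly convex smoothing, eventually constant estimates remove the logarithm. Under Assumption 2.2, a strict test restores termination and gives the best-iterate order $k^{-\sigma}$ on sharp problems exactly for $\sigma\le3/2$.

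The functions in Theorem 5.1 are finely tuned, and their dimension is large and depends on the parameters. We have not determined whether the same behavior occurs on polyhedral problems, or whether the logarithmic lower bound can hold at every large iteration of one finite-dimensional run. Termination of the unmodified method for $\sigma<1$ is also left open.
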